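# Sharp Conditions for the Equivalence of Penalizers and Constraints in Convex Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex restoration models come in a constrained form, $\operatorname{argmin}\{\Phi(x)$ subject to $\Psi(x)\le\tau\}$, and a penalized form, $\operatorname{argmin}\{\Phi(x)+\lambda\Psi(x)\}$. For seminorms $\Psi$ and certain strictly convex, essentially smooth data terms, Ciak, Shafei and Steidl showed that a bijection $\lambda=g(\tau)$ matches the primal and the dual solution sets. We determine the exact scope of this result. For a closed convex $\Phi$ which is bounded from below on a reflexive space, the bijection exists for every equivalent norm $\Psi$ if and only if $\partial\Phi$ satisfies two radial conditions. Under a closedness assumption ensuring solvability, these conditions suffice in any normed space and for every continuous convex $\Psi\ge0=\Psi(0)$ which is differentiable along rays. No further penalizer of this kind works for all these data terms. For homogeneous penalizers and data terms with bounded radial second derivatives we prove sharp bounds for $g'$. For Poisson data and possibly asymmetric norms we characterize the restrictions of $g$ to compact intervals.

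## 1 Introduction

This paper concerns the two families of convex problems

$$(P_{1,\tau})\quad \operatorname*{argmin}_x\{\Phi(x)\ \text{ subject to }\ \Psi(x)\le\tau\},\qquad (P_{2,\lambda})\quad \operatorname*{argmin}_x\{\Phi(x)+\lambda\Psi(x)\}.$$

Lagrange multipliers relate them, but one value of $\tau$ may belong to many values of $\lambda$, and conversely. Ciak, Shafei and Steidl [4, Theorem 3.6], see also [3], excluded this in the following setting on $\mathbb R^n$. The penalizer is a seminorm $\|L\cdot\|$, and $\Phi(x)=\phi(x_1)$ depends only on the projection $x_1$ of $x$ onto a subspace. The function $\phi$ is closed, strictly convex and essentially smooth, has a minimizer, and has an open domain with $0$ in its closure. Under two further conditions on the kernel of $L$, they obtained a continuous, decreasing bijection $g$. The primal solution sets, and also the dual ones, coincide on the graph of $g$ and are disjoint off it.

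These hypotheses leave out common features of imaging models, for instance

- (E1) nonnegativity or other cone constraints,
- (E2) a second, nonsmooth regularizer with fixed weight,
- (E3) inhomogeneous penalizers such as the elastic net,
- (E4) Poisson data with zero counts.

Our main result, Theorem 3.2, replaces the hypotheses by conditions on the behavior of $\Phi$, $\Phi^*$ and $\Psi$ along rays from the origin. For closed data terms on reflexive spaces, the resulting class of data terms and class of penalizers are maximal: neither can be enlarged without shrinking the other. The theorem gives the bijection for (E1) and (E3), and for (E2) with an injective forward operator. It also shows that the bijection can fail for (E4). For homogeneous penalizers and under second order assumptions, Theorem 3.6 improves the continuity of $g$ to sharp bi-Lipschitz estimates.

Several related results are known. Aravkin, Burke and Friedlander [1] describe the subdifferential of the value function for general convex problems. Fornasier, Klemenc and Scagliotti [5] link its differentiability to the uniqueness of $\Psi$ on the solution set. Parameter relations for $I$-divergence constraints were proved in [9]. For least squares, van den Berg and Friedlander [10] show that the Pareto curve is convex and differentiable, and Bungert and Burger [2] study the regularity of solution paths in infinite dimensions. Recently, Schmelzer and Hastie [8] obtained a bijection for the linearly constrained LASSO under general position and nondegeneracy assumptions. We are not aware of an earlier characterization of the data terms or of the penalizers.

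The use of value functions in Section 2 is standard. Recovering a multiplier by pairing the optimality condition with the solution is also a known device, see [6] for the LASSO.

Section 2 collects the facts on value functions and duality. Section 3 contains the characterization and the slope estimates. Section 4 treats (E1)–(E4), and Section 5 concludes.

## 2 Value Functions of Constrained and Penalized Problems

Let $X,Y$ be real normed spaces. A *data term* is a proper convex function $\Phi:X\to\mathbb R\cup\{+\infty\}$ which is bounded from below. A *penalizer* is a function $\Psi=\psi\circ L$, where $L:X\to Y$ is bounded and linear and $\psi:Y\to[0,\infty)$ is convex and continuous with $\psi(0)=0$.

Put $\Theta(p):=\Phi^*(-L^*p)$ and $\sigma_\tau(p):=\sup\{\langle p,y\rangle:\psi(y)\le\tau\}$. For $\tau,\lambda\ge0$ the dual problems are

$$(D_{1,\tau})\quad\operatorname*{argmin}_{p\in Y^*}\{\Theta(p)+\sigma_\tau(p)\},\qquad (D_{2,\lambda})\quad\operatorname*{argmin}_{p\in Y^*}\{\Theta(p)+(\lambda\psi)^*(p)\}.$$

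If $\psi$ is a norm, then $\sigma_\tau=\tau\|\cdot\|_*$ and $(\lambda\psi)^*$ is the indicator function of $\{\|p\|_*\le\lambda\}$, so these are the dual problems of [4]. By $\mathrm{SOL}$ we denote the set of minimizers with finite objective value. With $\inf\emptyset:=+\infty$, let

$$a:=\inf_{\operatorname{dom}\Phi}\Psi,\qquad c:=\inf_{\operatorname{argmin}\Phi}\Psi,\qquad d:=\inf\{\lambda\ge0:\ \Psi(x)=0\text{ for some }x\in\mathrm{SOL}(P_{2,\lambda})\}.$$

We call $(\Phi,\Psi)$ *admissible* if the set
$$E:=\{(\tau,\alpha)\in\mathbb R^2:\ \Psi(x)\le\tau,\ \Phi(x)\le\alpha\text{ for some }x\}$$
is closed. The usual existence hypotheses imply this.

**Lemma 2.1.** *Let $X_0\subseteq X$ be a subspace on which $(\Psi,\Phi)$ takes all its values. If the sets $K_{\tau,\alpha}:=\{x\in X_0:\Psi(x)\le\tau,\ \Phi(x)\le\alpha\}$ are compact in some Hausdorff topology, then $(\Phi,\Psi)$ is admissible. This applies if*

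*i) all spaces are finite dimensional, $\Phi=\varphi(H\cdot)$ with $H$ linear and $\varphi$ closed, and $\varphi,\psi$ have bounded level sets, or*

*ii) $X$ is reflexive, $\Phi$ is closed, and the sets $\{\Psi\le\tau,\ \Phi\le\alpha\}$ are bounded.*

*Proof.* For $(\tau,\alpha)\in\overline E$ the nested compact sets $K_{\tau+\varepsilon,\alpha+\varepsilon}$, $\varepsilon>0$, are nonempty. Hence so is their intersection $K_{\tau,\alpha}$. In case i) take $X_0=(\mathcal N(H)\cap\mathcal N(L))^\perp$. In case ii) take $X_0=X$ with the weak topology. □

For the rest of this section let $(\Phi,\Psi)$ be admissible, and set

$$v(\tau):=\inf\{\Phi(x):\Psi(x)\le\tau\},\qquad w(\lambda):=v^*(-\lambda).$$

The epigraph of $v$ is $E$. Thus $v$ is proper, closed, convex and nonincreasing, and $(P_{1,\tau})$ has a solution whenever $v(\tau)<\infty$. We have $w(\lambda)=-\inf(\Phi+\lambda\Psi)\in\mathbb R$ for $\lambda\ge0$, and $w(\lambda)=+\infty$ for $\lambda<0$. Define

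$$G:=\{(\tau,\lambda):v(\tau)+w(\lambda)+\tau\lambda=0\}\subseteq[0,\infty)^2,\qquad G_+:=G\cap(0,\infty)^2.$$

By the Fenchel–Young equality,

$$(\tau,\lambda)\in G\iff-\lambda\in\partial v(\tau)\iff-\tau\in\partial w(\lambda).\tag{1}$$

**Lemma 2.2.** *i) If $x\in\mathrm{SOL}(P_{2,\lambda})$, then $(\Psi(x),\lambda)\in G$ and $x\in\mathrm{SOL}(P_{1,\Psi(x)})$.*

*ii) If $(\tau,\lambda)\in G$, then $\emptyset\ne\mathrm{SOL}(P_{1,\tau})\subseteq\mathrm{SOL}(P_{2,\lambda})$. If also $\lambda>0$, then $\Psi=\tau$ on $\mathrm{SOL}(P_{1,\tau})$.*

*iii) We have $a=\inf\operatorname{dom}v$, $c=\inf\operatorname{argmin}v$ and $d=\inf\operatorname{argmin}w$. Problem $(P_{2,\lambda})$ has a solution for every $\lambda>0$.*

*Proof.* For i), put $\tau=\Psi(x)$ and note that
$$-w(\lambda)\le v(\tau)+\lambda\tau\le\Phi(x)+\lambda\tau=-w(\lambda).$$
For ii), $v(\tau)$ is finite, and each $x\in\mathrm{SOL}(P_{1,\tau})$ satisfies
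$$-w(\lambda)\le\Phi(x)+\lambda\Psi(x)\le v(\tau)+\lambda\tau=-w(\lambda).$$
The formulas for $a$ and $c$ hold because finite values of $v$ are attained. By (1), $\lambda$ minimizes $w$ exactly if $(0,\lambda)\in G$. Together with i) and ii) this gives the formula for $d$. Finally $\partial w(\lambda)\neq\emptyset$ for $\lambda>0$, so ii) applies. □

We use two standard facts, see [11, Sections 2.8 and 2.9]. First, for every continuous convex $h:Y\to\mathbb R$,

$$\inf_X(\Phi+h\circ L)=-\min_{Y^*}(\Theta+h^*).\tag{2}$$

Second, if $\psi(y)=\tau>\inf\psi$, then

$$\partial\iota_{\{\psi\le\tau\}}(y)=\mathbb R_+\,\partial\psi(y).\tag{3}$$

**Lemma 2.3.** *Let $\tau,\lambda\ge0$. The optimal value of $(D_{2,\lambda})$ is $w(\lambda)$ and is attained. The optimal value of $(D_{1,\tau})$ is $-v(\tau)$. With $h=\lambda\psi$, respectively $h=\iota_{\{\psi\le\tau\}}$, the points $x$ and $p$ solve the primal and the dual problem if and only if*

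$$-L^*p\in\partial\Phi(x),\qquad p\in\partial h(Lx).\tag{4}$$

*Proof.* The first claim is (2). Since $\sigma_\tau\le\lambda\tau+(\lambda\psi)^*$ for all $\lambda\ge0$, we get
$$\inf(\Theta+\sigma_\tau)\le\inf_{\lambda\ge0}(\lambda\tau+w(\lambda))=-v(\tau).$$
Weak duality gives the reverse inequality. So neither pair has a duality gap. Hence $x,p$ are solutions exactly if the Fenchel–Young inequalities for $\Phi$ and for $h$ are both equalities, which is (4). □

## 3 Radial Conditions for Penalizers and Constraints

We study the conclusion of [4, Theorem 3.6], in the following form.

**(C)** There is a bijection $g:(a,c)\to(0,d)$ such that
$$\mathrm{SOL}(P_{1,\tau})=\mathrm{SOL}(P_{2,\lambda})\ne\emptyset,\qquad \mathrm{SOL}(D_{1,\tau})=\mathrm{SOL}(D_{2,\lambda})\neq\emptyset$$
for $(\tau,\lambda)\in\operatorname{gr}g$, whereas
$$\mathrm{SOL}(P_{1,\tau})\cap\mathrm{SOL}(P_{2,\lambda})=\emptyset,\qquad \mathrm{SOL}(D_{1,\tau})\cap\mathrm{SOL}(D_{2,\lambda})=\emptyset$$
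for all other $\tau,\lambda\ge0$ with $\tau\in(a,c)$ or $\lambda\in(0,d)$.

Call $(x,\xi)\in X\times X^*$ a *descent pair* if $-\xi\in\partial\Phi(x)$ and $\langle\xi,x\rangle>0$. Our conditions on the data term are:

**(R1)** If $(x,\xi)$ is a descent pair and $-\xi'\in\partial\Phi(x)$, then $\langle\xi',x\rangle=\langle\xi,x\rangle$.

**(R2)** If $(x,\xi)$ is a descent pair and $-\xi\in\partial\Phi(x')$, then $\langle\xi,x'\rangle=\langle\xi,x\rangle$.

In (R2) both points minimize $\Phi+\xi$, so the conclusion is equivalent to $\Phi(x')=\Phi(x)$. For closed $\Phi$ on a reflexive space, (R2) is (R1) for $\Phi^*$. There are two simple sufficient criteria.

- (R1) holds if $t\mapsto\Phi(tx)$ is differentiable at $t=1$ for every $x\in\operatorname{dom}\Phi$.
- (R2) holds if $\Phi$ is constant on every segment on which it is affine.

The condition on the penalizer is:

**(S)** If $\Psi(x)>0$, then $t\mapsto\Psi(tx)$ is differentiable at $t=1$.

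We denote this derivative by $\Psi^\bullet(x)$. By convexity, $\Psi^\bullet(x)\ge\Psi(x)>0$. For positively homogeneous $\Psi$ we have $\Psi^\bullet=\Psi$.

The next lemma separates the roles of the conditions.

**Lemma 3.1.** *Let $(\Phi,\Psi)$ be admissible.*

*i) If $(\tau,\lambda)\in G_+$, $x\in\mathrm{SOL}(P_{1,\tau})$ and $p\in\mathrm{SOL}(D_{2,\lambda})$, then $(x,L^*p)$ is a descent pair. Under (S) we have $\langle p,Lx\rangle=\lambda\Psi^\bullet(x)$.*

*ii) Under (R1) and (S), $v$ is differentiable on $(a,c)$, and $G_+=\{(\tau,-v'(\tau)):\tau\in(a,c)\}$.*

*iii) Under (R2), $w$ is differentiable on $(0,d)$, and $G_+=\{(-w'(\lambda),\lambda):\lambda\in(0,d)\}$.*

*Proof.* i) By Lemma 2.2, $x$ solves $(P_{2,\lambda})$ and $\Psi(x)=\tau$. By (4), $-L^*p\in\partial\Phi(x)$ and $p/\lambda\in\partial\psi(Lx)$. Hence $\langle p,Lx\rangle/\lambda$ is a subgradient of $t\mapsto\Psi(tx)$ at $t=1$. It is therefore at least $\Psi(x)-\Psi(0)=\tau>0$, and it equals $\Psi^\bullet(x)$ under (S).

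ii) Let $(\tau,\lambda),(\tau,\lambda')\in G_+$. Choose one $x\in\mathrm{SOL}(P_{1,\tau})$ and solutions $p,p'$ of $(D_{2,\lambda})$, $(D_{2,\lambda'})$. By i) and (R1),
$$\lambda\Psi^\bullet(x)=\langle p,Lx\rangle=\langle p',Lx\rangle=\lambda'\Psi^\bullet(x),$$
so $\lambda=\lambda'$. As $\partial v(\tau)$ is an interval, it follows that $\partial v(\tau)=\{-\lambda\}$.

At the left endpoint of $\operatorname{dom}v$ the subdifferential is empty or unbounded, so $\tau>a$. Moreover $\tau$ is not in $\operatorname{argmin}v$, which is empty or equal to $[c,\infty)$. So $\tau<c$. Conversely, for $\tau\in(a,c)$ the set $\partial v(\tau)$ is nonempty and consists of negative numbers.

iii) Let $(\tau,\lambda)\in G_+$ and $(\tau',\lambda)\in G$. Let $x,x'$ solve $(P_{1,\tau})$, $(P_{1,\tau'})$, and let $p$ solve $(D_{2,\lambda})$. Both $x$ and $x'$ solve $(P_{2,\lambda})$, so $-L^*p\in\partial\Phi(x')$ by (4). Now i) and (R2) give $\Phi(x')=\Phi(x)$. Since $\Phi(x)+\lambda\tau=\Phi(x')+\lambda\tau'$, we get $\tau'=\tau$.

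Thus $\partial w(\lambda)=\{-\tau\}$, and $\lambda<d$ as in ii). Conversely, for $\lambda\in(0,d)$ the set $\partial w(\lambda)$ is nonempty and consists of negative numbers. □

We can now prove the main result.

**Theorem 3.2.** *Let $\Phi$ be a data term and $\Psi$ a penalizer on a normed space $X$.*

*i) If $(\Phi,\Psi)$ is admissible and (R1), (R2), (S) hold, then (C) holds. The function $g=-v'$ is continuous and strictly decreasing. For $(\tau,\lambda)\in\operatorname{gr}g$, all primal solutions $\hat x$ and dual solutions $\hat p$ satisfy*
$$\tau=\Psi(\hat x),\qquad\lambda=\frac{\langle\hat p,L\hat x\rangle}{\Psi^\bullet(\hat x)}.$$

*ii) If $\Phi$ violates (R1) or (R2), then there is an equivalent norm on $X$ such that (C) fails for $\Phi$ and this norm, with $L=I$. This pair is admissible if $X$ is reflexive and $\Phi$ is closed.*

*iii) If $\Psi$ violates (S), then there is a closed data term satisfying (R1) and (R2) which forms an admissible pair with $\Psi$ for which (C) fails.*

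*Proof.* 1. We start with the equalities in i). By Lemma 3.1, $G_+$ is the graph of the bijection $g=-v':(a,c)\to(0,d)$. Being a monotone bijection between intervals, $g$ is continuous and strictly decreasing. Moreover, a point of $G$ with $\tau\in(a,c)$ or $\lambda\in(0,d)$ lies on this graph.

Let $(\tau,\lambda)\in\operatorname{gr}g$. Lemma 2.2 i), ii) gives $\mathrm{SOL}(P_{1,\tau})=\mathrm{SOL}(P_{2,\lambda})\ne\emptyset$. Fix $x$ in this set, so that $\Psi(x)=\tau$. By (3) and (4), the solutions of $(D_{1,\tau})$ are the points $p$ with
$$-L^*p\in\partial\Phi(x),\qquad p\in\lambda'\partial\psi(Lx)\ \text{ for some }\lambda'\ge0.$$
These relations imply that $x$ solves $(P_{2,\lambda'})$. Hence $(\tau,\lambda')\in G$ and $\lambda'=\lambda$. By (4) again, $\mathrm{SOL}(D_{1,\tau})=\mathrm{SOL}(D_{2,\lambda})$, and this set is nonempty by Lemma 2.3. The formulas for $\tau$ and $\lambda$ follow from Lemma 2.2 ii) and Lemma 3.1 i).

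2. Next we prove the disjointness. Since $v$ is nonincreasing and $v'<0$ on $(a,c)$,
$$v(\tau')=v(\tau_0),\quad\tau_0\in(a,c)\quad\Longrightarrow\quad\tau'=\tau_0.\tag{5}$$

Let $\tau\in(a,c)$ and $\lambda\ge0$. A common primal solution has $\Psi=\tau$, so $(\tau,\lambda)\in G$ and $\lambda=g(\tau)$. Suppose now that $p$ is a common dual solution, and let $x$ solve $(P_{1,\tau})$. By step 1 and Lemma 3.1 i), $(x,L^*p)$ is a descent pair. In particular $p\ne0$, which excludes $\lambda=0$. So $(P_{2,\lambda})$ has a solution $x'$, and $-L^*p\in\partial\Phi(x')$. By (R2),
$$v(\Psi(x'))=\Phi(x')=\Phi(x)=v(\tau).$$
By (5), $\Psi(x')=\tau$, and again $\lambda=g(\tau)$.

Let $\lambda\in(0,d)$, $\tau\ge0$ and $\tau_0:=g^{-1}(\lambda)$. A common primal solution gives $v(\tau)=v(\tau_0)$ at once. If $p$ is a common dual solution, then $v(\tau)$ is finite by Lemma 2.3. So $(P_{1,\tau})$ has a solution $x'$, and $-L^*p\in\partial\Phi(x')$. Applying (R2) to the descent pair $(x,L^*p)$ with $x\in\mathrm{SOL}(P_{1,\tau_0})$, we again get $v(\tau)=v(\tau_0)$. In both cases $\tau=\tau_0$ by (5). This proves i).

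3. Assume that (R1) fails. As $\partial\Phi(x)$ is convex, there are descent pairs $(x,\xi_1)$, $(x,\xi_2)$ such that $\lambda_i:=\langle\xi_i,x\rangle$ satisfy $0<\lambda_1<\lambda_2$. The equivalent norm
$$\|y\|:=\max\Big\{\frac{|\langle\xi_1,y\rangle|}{\lambda_1},\ \frac{|\langle\xi_2,y\rangle|}{\lambda_2},\ \frac{\|y\|_X}{\|x\|_X}\Big\}$$
has $\|x\|=1$. For all $y$ and $i=1,2$,
$$\Phi(y)\ge\Phi(x)+\lambda_i-\langle\xi_i,y\rangle\ge\Phi(x)+\lambda_i-\lambda_i\|y\|.$$
So $x$ solves $(P_{1,1})$, and it solves $(P_{2,\lambda})$ for all $\lambda\in[\lambda_1,\lambda_2]$. For $\lambda<\lambda_2$ we have $\Phi(0)\ge\Phi(x)+\lambda_2>\Phi(x)+\lambda$, whence $d\ge\lambda_2$. Now (C) would force $g(1)=\lambda$ for every $\lambda\in(\lambda_1,\lambda_2)$, which is impossible.

4. Assume that (R2) fails. As $\operatorname{argmin}(\Phi+\xi)$ is convex, there are descent pairs $(x_1,\xi)$, $(x_2,\xi)$ such that $\tau_i:=\langle\xi,x_i\rangle$ satisfy $0<\tau_1<\tau_2$. Choose $\varepsilon>0$ with $\varepsilon\|x_i\|_X\le\tau_i$ for $i=1,2$, and put
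$$\|y\|:=\max\{|\langle\xi,y\rangle|,\ \varepsilon\|y\|_X\}.$$
For $\tau\in[\tau_1,\tau_2]$ let $x(\tau)$ be the point of the segment $[x_1,x_2]$ with $\langle\xi,x(\tau)\rangle=\tau$. Then $\|x(\tau)\|=\tau$, and
$$\Phi(y)\ge\Phi(x(\tau))+\tau-\|y\|\quad\text{for all }y.$$
So $x(\tau)$ solves both $(P_{1,\tau})$ and $(P_{2,1})$. Clearly $a\le\tau_1$, and the last inequality for $\tau=\tau_2$ shows $c\ge\tau_2$. Now (C) would force $g=1$ on $(\tau_1,\tau_2)$, which is impossible. The admissibility claim in ii) follows from Lemma 2.1 ii).

5. Finally, let $f(t):=\Psi(tx)$ satisfy $f(1)>0$ and $f'_-(1)<f'_+(1)$. Note that $f'_-(1)\ge f(1)>0$. Define $\Phi(tx):=\frac12(t-2)^2$ for $t\in\mathbb R$, and $\Phi:=+\infty$ off the line $\mathbb Rx$. This function has compact level sets, so the pair is admissible. It satisfies (R1) and (R2) by the two criteria above.

We have $a=0$ and $c=f(2)>f(1)$, so $\tau:=f(1)\in(a,c)$. The point $x$ solves $(P_{1,\tau})$, and it solves $(P_{2,\lambda})$ for all $\lambda\in[1/f'_+(1),\,1/f'_-(1)]$. This contradicts (C). □

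For seminorms we obtain the following characterization.

**Corollary 3.3.** *For a closed data term $\Phi$ on a reflexive space, the following are equivalent:*

*a) $\Phi$ satisfies (R1) and (R2);*

*b) (C) holds for every equivalent norm $\Psi$;*

*c) (C) holds for every $\Psi=\|L\cdot\|$ such that $(\Phi,\Psi)$ is admissible.*

*In this case, for $\Psi$ as in c), we have $\tau=\|L\hat x\|$ and $\lambda=\|\hat p\|_*$ on $\operatorname{gr}g$, and $d=\inf\{\|p\|_*:p\in\operatorname{argmin}\Theta\}$.*

*Proof.* Seminorms satisfy (S), so the equivalence follows from Theorem 3.2 i), ii) and Lemma 2.1 ii). The relation $\hat p/\lambda\in\partial\|\cdot\|(L\hat x)$ with $L\hat x\ne0$ gives $\|\hat p\|_*=\lambda$. The formula for $d$ follows from $w(\lambda)=\min\{\Theta(p):\|p\|_*\le\lambda\}$ and Lemma 2.2 iii). □

**Remark 3.4.** i) Corollary 3.3 contains [4, Theorem 3.6 and Corollary 3.7]. There $\phi$ is differentiable on its open domain, which gives (R1). It is strictly convex, which gives (R2). It has a unique minimizer and hence bounded level sets, so Lemma 2.1 i) applies. Finally, $0\in\overline{\operatorname{dom}\phi}$ gives $a=0$. The kernel conditions of [4] are not needed, if empty parameter intervals are allowed.

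ii) The necessity statements concern whole classes. A single pair can satisfy (C) although one of the conditions fails.

If the data enter through a shift, the radial conditions take a familiar form. Essential smoothness is then indispensable, while strict convexity can be weakened.

**Corollary 3.5.** *Let $\rho$ be a closed data term on $\mathbb R^n$. Then (C) holds for $\Phi=\rho(\cdot-b)$, for all $b\in\mathbb R^n$ and all norms $\Psi$, if and only if $\rho$ is essentially smooth and is constant on each set on which $\nabla\rho$ is constant.*

*Proof.* By [7, Theorem 26.1], $\rho$ is essentially smooth exactly if every $\partial\rho(z)$ has at most one element. So the two properties imply (R1) and (R2) for all $b$.

Conversely, let $-\xi,-\xi'\in\partial\rho(z)$ be distinct, with $\xi\ne0$. Choose $x$ with $\langle\xi,x\rangle>0$ and $\langle\xi-\xi',x\rangle\ne0$. Then (R1) fails for $b=x-z$. If $\nabla\rho(z)=\nabla\rho(z')=-\xi$ and $\rho(z)\ne\rho(z')$, then $\xi\neq0$, and (R2) fails for any $b$ with $\langle\xi,z+b\rangle>0$. Now apply Corollary 3.3. □

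In dimension one with $\Psi=|\cdot|$ we have $g=-\Phi'$, so (R1) and (R2) alone yield no modulus of continuity. Their second order analogues do. For a function $f$ of one variable write

$$\overline D^2f(t):=\limsup_{h\to0}\frac{f(t+h)+f(t-h)-2f(t)}{h^2}.$$

**Theorem 3.6.** *Let $(\Phi,\Psi)$ be admissible, let $\psi$ be positively homogeneous, and assume (R1). On $(a,c)$ put $g:=-v'$, choose $x_\tau\in\mathrm{SOL}(P_{1,\tau})$ and $p_\tau\in\mathrm{SOL}(D_{2,g(\tau)})$, and set*
$$A(\tau):=\overline D^2[t\mapsto\Phi(tx_\tau)](1),\qquad A^*(\tau):=\overline D^2[t\mapsto\Theta(tp_\tau)](1).$$

*i) If $A$ is locally bounded, then $g$ is locally Lipschitz, and $0\le-g'(\tau)\le A(\tau)/\tau^2$ wherever $g'$ exists.*

*ii) If in addition (R2) holds and $A^*$ is locally bounded, then $g$ is locally bi-Lipschitz, and $-g'(\tau)\ge g(\tau)^2/A^*(\tau)$ wherever $g'$ exists.*

*Proof.* 1. We recall a classical argument of Schwarz. Let $f$ be convex and differentiable, with $\overline D^2f<M$ on an interval. Put $F(t):=f(t)-Mt^2/2$. Then $\overline D^2F<0$, so $F$ minus an affine function has no interior local minimum. Hence $F$ lies above its chords and is concave. This shows that $f'$ is $M$-Lipschitz on the interval. Moreover, $f''=\overline D^2f$ wherever $f''$ exists.

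2. By homogeneity, $tx_\tau$ is feasible for $(P_{1,t\tau})$ for $t>0$. Further, $(\lambda\psi)^*$ is the indicator function of $\lambda\partial\psi(0)$. So, with $\lambda=g(\tau)$, the point $tp_\tau$ is feasible for $(D_{2,t\lambda})$. Therefore
$$v(t\tau)\le\Phi(tx_\tau),\qquad w(t\lambda)\le\Theta(tp_\tau),$$
with equality at $t=1$. It follows that
$$\overline D^2v(\tau)\le A(\tau)/\tau^2,\qquad\overline D^2w(\lambda)\le A^*(\tau)/\lambda^2.$$
Step 1 applied to $v$ gives i). Under (R2) we have $-w'=g^{-1}$ by Lemma 3.1, and step 1 applied to $w$ gives ii). □

**Corollary 3.7.** *Let $\varphi$ be closed and convex on $\mathbb R^k$, with bounded level sets and an open domain on which it is $C^2$ with positive definite Hessian. Let $H\in\mathbb R^{k,n}$, let $K\subseteq\mathbb R^n$ be a closed convex cone, and let $\Phi=\varphi(H\cdot)+\iota_K$ be proper. If $\psi$ is positively homogeneous and $(\Phi,\Psi)$ is admissible, then (C) holds and $g$ is locally bi-Lipschitz. With $y=Hx_\tau$ and $z=\nabla\varphi(y)$ we have, wherever $g'$ exists,*

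$$\frac{g(\tau)^2}{\langle\nabla^2\varphi(y)^{-1}z,z\rangle}\ \le\ -g'(\tau)\ \le\ \frac{\langle\nabla^2\varphi(y)y,y\rangle}{\tau^2}.\tag{6}$$

*Proof.* On $\operatorname{dom}\Phi$ we have $\Phi(tx)=\varphi(tHx)$ for $t>0$. This gives (R1) and $A(\tau)=\langle\nabla^2\varphi(y)y,y\rangle$. If $\Phi$ is affine on a segment, then $Hx$ is constant there, which gives (R2).

By the sum rule, $-L^*p_\tau=H^*z+\nu$, where $\langle\nu,\cdot\rangle\le0$ on $K$ and $\langle\nu,x_\tau\rangle=0$. Hence $\Theta(tp_\tau)\le\varphi^*(tz)$ for $t>0$, with equality at $t=1$. By the inverse function theorem, $\varphi^*$ is $C^2$ near $z$, with Hessian $\nabla^2\varphi(y)^{-1}$ at $z$. So $A^*(\tau)\le\langle\nabla^2\varphi(y)^{-1}z,z\rangle$.

Since $\varphi(y)=v(\tau)$, the point $y$ stays in a compact subset of $\operatorname{dom}\varphi$ when $\tau$ stays in a compact subset of $(a,c)$. Thus $A$ and $A^*$ are locally bounded, and Theorem 3.6 applies. □

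**Remark 3.8.** i) Each bound in (6) is attained at any prescribed descent pair $(x,\xi)$. Let $H=L=I$ and $K=\mathbb R^n$, let $|\cdot|$ be the Euclidean norm, and let $\varepsilon>0$ be small.

- The norm $\max\{|\langle\xi,\cdot\rangle|,\varepsilon|\cdot|\}$ equals $\langle\xi,\cdot\rangle$ near $x$. So $g^{-1}(\lambda)=\langle\xi,\nabla\varphi^*(-\lambda\xi)\rangle$ near $\lambda=1$, and the lower bound is attained at $\lambda=1$.
- For the norm whose dual is $\max\{|\langle\cdot,x\rangle|,\varepsilon|\cdot|\}$, the point $\tau x$ solves $(P_{1,\tau})$ for $\tau$ near $1$. So $g(\tau)=-\langle\nabla\varphi(\tau x),x\rangle$, and the upper bound is attained at $\tau=1$.

ii) For least squares, the lower bound in (6) expresses the known convexity of the Pareto curve [10].

## 4 Problems from Image Processing

### 4.1 Side Constraints and General Penalizers

In finite dimensions, let $\varphi$ be closed and strictly convex, with bounded level sets and an open domain on which it is differentiable. Let $\psi$ have bounded level sets and let $\Psi$ satisfy (S). Consider a proper function $\Phi=\varphi(H\cdot)+S$ in either of the following cases.

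- (E1) $S=\iota_K$ for a closed convex cone $K$, and $\mathcal N(H)\cap\mathcal N(L)=\{0\}$.
- (E2) $S$ is a seminorm and $H$ is injective.

Then $\Phi(tx)=\varphi(tHx)+tS(x)$ for $x\in\operatorname{dom}\Phi$ and $t>0$, so (R1) holds. On a segment where $\Phi$ is affine, $Hx$ is constant, and hence so is $\Phi$. Thus (R2) holds. By Lemma 2.1 ii) and Theorem 3.2 we obtain (C). This covers nonnegative total variation deblurring, and the fused LASSO with injective design and one weight fixed.

Concerning (E3), condition (S) holds for every finite sum of penalizers each of which is differentiable or positively homogeneous of some degree. Examples are the elastic net, powers $\|L\cdot\|^r$ with $r\ge1$, and the Huber-smoothed total variation.

In contrast, Corollary 3.5 shows that for the $\ell_1$ and the Huber *data terms*, (C) fails for some data and some norm.

### 4.2 Images Corrupted by Poisson Noise

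Let $b\ge0$ be a vector of counts with total $\beta:=\sum_ib_i>0$. Up to a constant, the $I$-divergence is

$$\Phi(x)=\sum_i\big((Hx)_i-b_i\log(Hx)_i\big).$$

Its domain consists of the $x$ with $Hx\ge0$ and $(Hx)_i>0$ whenever $b_i>0$, and we assume that it is nonempty. Let $\psi$ be a *possibly asymmetric norm* in finite dimensions, that is, sublinear and positive away from $0$. We call $(\Phi,\psi\circ L)$ a *Poisson model* with total count $\beta$.

Such a model is admissible by Lemma 2.1 i), and $a=0$. For $x\in\operatorname{dom}\Phi$ and $t>0$,

$$\Phi(tx)=\Phi(x)+(t-1)\textstyle\sum_i(Hx)_i-\beta\log t.\tag{7}$$

So (R1) holds, and $G_+$ is the graph of $g=-v'$ over $(0,c)$.

**Example 4.1.** A single zero count can destroy the bijection. Let $H=I$, $b=(1,0)$ and $\Psi(x)=|x_1-x_2|$. For $0\le s<\frac12$ the point $(\frac12,s)$ satisfies $-(1,-1)\in\partial\Phi(\frac12,s)$. It therefore solves $(P_{2,1})$, and $g=1$ on $(0,\frac12]$.

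For this noise model, the slope bound of Theorem 3.6 is essentially the only restriction on $g$.

**Theorem 4.2.** *Let $\beta>0$, $J=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$, and $\gamma:J\to(0,\infty)$. Then $\gamma$ is the restriction of the function $g$ of a Poisson model with total count $\beta$ if and only if $\gamma$ is Lipschitz and*

$$\tau\gamma(\tau)<\beta\ \text{ on }J,\qquad0\le-\gamma'(\tau)\le\beta/\tau^2\ \text{ a.e. on }J.\tag{8}$$

*The model can be chosen with positive counts if and only if, in addition, $\operatorname{ess\,inf}(-\gamma')>0$. In both cases two pixels and $H=L=I$ suffice.*

*Proof.* 1. By (7) and Lemma 3.1 i), we have $\tau g(\tau)=\beta-\sum_i(Hx_\tau)_i<\beta$ and $A=\beta$. So necessity follows from Theorem 3.6 i) and, for positive counts, from Corollary 3.7.

2. Conversely, assume (8). Take $H=L=I$ and $b=(\beta-\varepsilon,\varepsilon)$ with $0\le\varepsilon\le\beta/2$. The function $\mu(\tau):=\beta/\tau-\gamma(\tau)$ is positive, and $\mu'\le0$. The function $\kappa(z):=b_1\log z+b_2\log(1-z)$ has $\kappa'>0$ on $(0,\frac14]$ and tends to $-\infty$ at $0$. Hence
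$$\kappa(z(\tau))=\kappa(\tfrac14)+\int_\tau^{\tau_1}\frac{t\gamma(t)\mu'(t)}{\mu(t)}\,dt$$
defines a nondecreasing Lipschitz function $z:J\to(0,\frac14]$. Put
$$u:=\mu\,(z,1-z),\qquad x:=\tau u,\qquad\xi:=-\nabla\Phi(x)=\Big(\frac{b_1}{x_1}-1,\ \frac{b_2}{x_2}-1\Big).$$
Then $\langle\xi,u\rangle=\beta/\tau-\mu=\gamma$. Almost everywhere, $\det(u,u')=-\mu^2z'\le0$ and
$$\tau\langle\xi,u'\rangle=\frac{\beta\mu'}{\mu}+\kappa'(z)z'-\tau\mu'=\frac{\mu'}{\mu}(\beta-\tau\gamma-\tau\mu)=0.$$
Thus $u'=\theta\,(-\xi_2,\xi_1)$ with $\theta=\det(u,u')/\gamma\le0$.

3. We arrange that $\xi_2<0$ and that $R:=-\xi_1/\xi_2$ is nonincreasing. For $\varepsilon=0$ we have $\xi_2=-1$, $R=\beta/x_1-1$ and
$$\frac{x_1'}{x_1}=\frac1\tau+\frac{\mu'}{\mu}\Big(1-\frac{\tau\gamma}{\beta}\Big)=\frac1\tau+\frac{\tau\mu'}{\beta}=-\frac{\tau\gamma'}{\beta}\ge0.$$
So both properties hold.

If $\operatorname{ess\,inf}(-\gamma')>0$, the same formula shows $\operatorname{ess\,sup}R'<0$ for $\varepsilon=0$. As $\varepsilon\to0$, the function $z$ stays in a compact subset of $(0,\frac14]$ and converges in $W^{1,\infty}(J)$. Hence $\xi$ and $R$ also converge in $W^{1,\infty}(J)$, and both properties persist for small $\varepsilon>0$.

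4. For $s\in J$ and almost every $t\in J$,
$$\frac{d}{dt}\langle\xi(s),u(t)\rangle=\theta(t)\,\xi_2(s)\,\xi_2(t)\,\big(R(s)-R(t)\big).$$
This is nonnegative for $t<s$ and nonpositive for $t>s$. Therefore $\langle\xi(s),u(t)\rangle\le\gamma(s)$, with equality at $t=s$.

Choose $\delta>0$ with $\delta|\xi|\le\gamma$ on $J$. Let $\psi$ be the gauge of the convex hull of $u(J)$ and the disc of radius $\delta$ about $0$. Then $\langle\xi(s),\cdot\rangle\le\gamma(s)\psi$ and $\psi(u(s))=1$. So $\psi(x(s))=s$ and $\xi(s)\in\gamma(s)\,\partial\psi(x(s))$. Thus $x(s)$ solves $(P_{2,\gamma(s)})$, and Lemma 2.2 i) gives $(s,\gamma(s))\in G_+$. This means $s\in(0,c)$ and $g(s)=\gamma(s)$. □

## 5 Conclusions

For admissible pairs, the one-to-one correspondence between constraint levels and penalty parameters follows from three conditions along rays. For closed data terms on reflexive spaces, none of them can be weakened if the correspondence is to hold throughout the two classes. For homogeneous penalizers, bounds on the radial second derivatives give sharp estimates of the slope of the $\tau$–$\lambda$ curve.

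The norms constructed in Theorem 4.2 need not be symmetric. We have not determined which Poisson curves arise from symmetric norms, or from the total variation in particular.
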